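\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Npos}{\mathbb{N}_{>0}}
\newcommand{\subsets}[1]{\mathcal{P}(#1)}
\newcommand{\En}{\mathrm{En}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\kGame}{\mathsf{Know}_{\game}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Attr}{\mathsf{A}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WAlt}{\mathsf{W}_{\mathrm{Alt}}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\PredAlt}{\mathsf{Pred}^{\mathrm{Alt}}}
\newcommand{\reduce}[1]{\lceil #1 \rceil}
\newcommand{\dn}{{\downarrow}}

\title{Antichains for Concurrent Parameterized Reachability Games:\\
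A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a concurrent parameterized reachability game, Eve tries to reach a
  target in a finite arena without being told how many opponents she faces.
  Bertrand, Bouyer and Staquet defined two sequences of antichains for these
  games. For arenas that are complete for enabled actions, they showed that
  the sequences coincide and stabilize on the maximal elements of Eve's
  winning region in the knowledge game, where positions with empty knowledge
  are counted as winning.

  We give a short, self-contained proof of this theorem. It consists of a
  counting argument on the attractor, one identity between the two
  predecessor operators, and one induction. It uses no complete lattices,
  no infinite chains of knowledge sets and no strategy trees. It also shows
  that $|V|(m+1)$ iterations suffice on an arena with $|V|$ vertices and $m$
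  distinct edge constraints.
\end{abstract}

\section{Introduction}

\paragraph{Concurrent parameterized games.}
Parameterized verification asks whether a system behaves correctly for every
number of participants. Bertrand, Bouyer and Majumdar~\cite{BBM19} brought
this question to concurrent games. One player, Eve, must reach a target
vertex against $k$ opponents, where $k$ is fixed but hidden from her. Each
edge is available only for certain values of $k$, so the set of values that
she considers possible shrinks during the play. Recording this set next to
the current vertex gives a turn-based game, the \emph{knowledge game}.

\paragraph{Antichain algorithms.}
Bertrand, Bouyer and Staquet~\cite{BBS} solve the knowledge game backwards
from the target, storing only maximal knowledge sets. They define a sequence
of antichains $(\W^i)$ from the predecessor operator of the game, and another
sequence $(\WAlt^i)$ from an explicit formula. Their main result
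\cite[Theorems~3.18 and~3.19]{BBS} says that the two sequences are equal, that
they stabilize, and that their limit consists of the maximal elements of the
winning region.

Their proof takes maximal elements of infinite families of knowledge sets. It
must therefore establish that enough maximal elements exist, which it does by
analysing infinite increasing chains (Lemma~3.10 there). This property is
then carried through a calculus of antichains (Propositions~3.4 and~3.5,
Lemma~3.6). Correctness is obtained by unfolding a memoryless strategy into a
tree (Theorem~3.12). Termination is proved for the second sequence in a
finite lattice (Lemma~3.15), and is transferred to the first with the help of
a monotonicity property (Lemma~3.16).

\paragraph{Contributions.}
We prove the same result without these steps. The setting is unchanged:
the arena is finite and complete for enabled actions, the objective is
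reachability, and positions with empty knowledge count as winning.

We first leave antichains aside and look at the ordinary attractor of the
knowledge game. Although this game is infinite, a path of successors can
change its knowledge only once per edge constraint. Hence the attractor is
complete after $|V|(m+1)$ steps, where $V$ is the set of vertices and $m$ the
number of distinct constraints (Lemma~\ref{lem:attractor}). We then observe
that the explicit formula lists generators for one step of this attractor
(Lemma~\ref{lem:identity}). Each stage is thus the downward closure of a
\emph{finite} set, so the existence of maximal elements needs no separate
argument, and Theorem~\ref{thm:main} follows by induction. No outside result
is used in the proof. The bound on the number of iterations is not stated
in~\cite{BBS}, and it is optimal up to a constant factor
(Example~\ref{ex:tight}).

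\paragraph{Related work.}
The two sequences and the theorem are due to~\cite{BBS}, whose proof is the
only earlier one that we know of. Our Lemma~\ref{lem:identity} is close to two
inclusions that appear in their proof of Theorem~3.18, and it could be deduced
from these and their Lemma~3.16. We prove it directly, and we use it before
taking any maximal elements.

The other ingredients also have precedents. Computing controllable
predecessors on maximal knowledge sets comes from games of imperfect
information~\cite{DDR06,CDHR07}; see in particular the formula
in~\cite[Section~2]{Alpaga}, which selects one element of the antichain per
observation. The argument that an attractor is winning and its complement is
a trap is classical~\cite{GoG}. That knowledge can be refined only a few
times is the idea behind the polynomial-space algorithm of~\cite{BBM19}. Asta
and Avni~\cite[proof of Theorem~2]{AA26} use a similar count to bound the
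length of plays against an opponent of one of finitely many types.

\section{Concurrent Parameterized Games}

We use the model of~\cite{BBM19} with the notation of~\cite{BBS}.

\begin{definition}[Parameterized reachability game]
  An \emph{arena} consists of finite sets $V$ of vertices and $\Sigma$ of
  actions, and a map
  $\Delta : V \times \Sigma \times \Npos \to \subsets{V}$. A
  \emph{reachability game} $\game$ is an arena together with a target
  $t \in V$.
\end{definition}

When Eve plays $a$ at $v$ against $k$ opponents, they choose the next vertex
in $\Delta(v,a,k)$. The set $\En(v)$ of actions \emph{enabled} at $v$ contains
those $a$ such that $\Delta(v,a,k) \neq \emptyset$ for some $k$. As
in~\cite{BBS}, arenas are \emph{complete for enabled actions}: if
$a \in \En(v)$, then $\Delta(v,a,k) \neq \emptyset$ for every $k$. Eve wins
$\game$ from $v$ if she can choose enabled actions, seeing the history but not
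$k$, so that $t$ is reached for every $k$ and all choices of the opponents.

The \emph{constraints} of the arena are the sets
$\nabla(v,a,v') = \{k \in \Npos \mid v' \in \Delta(v,a,k)\}$. They may be
arbitrary subsets of $\Npos$. We write $m$ for the number of distinct
constraints, so that $m \leq |V|^2|\Sigma|$, and we set
\[
  N = |V|\,(m+1).
\]
For $V' \subseteq V$, and with empty intersections equal to $\Npos$, we let
\begin{equation}\label{eq:nabla}
  \nabla(v,a,V')
  = \bigcap_{v' \in V'} \nabla(v,a,v') \setminus
    \bigcup_{v' \notin V'} \nabla(v,a,v')
  = \{k \in \Npos \mid \Delta(v,a,k) = V'\}.
\end{equation}

\begin{example}\label{ex:cycle}
  For $p,q \geq 1$, take vertices $u_1,\dots,u_p,t$. For $j<p$, the only
  action enabled at $u_j$ leads to $u_{j+1}$, whatever $k$ is. At $u_p$, Eve
  has actions $a_1,\dots,a_q$, and $a_\ell$ leads to $t$ if $k=\ell$ and to
  $u_1$ otherwise. No action is enabled at $t$. Eve can thus test one value
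  of $k$ per lap. Every constraint is one of $\emptyset$, $\Npos$,
  $\{\ell\}$ and $\Npos \setminus \{\ell\}$, so $m \leq 2q+2$.
\end{example}

\paragraph{Knowledge game.}
Let $V_E = V \times \subsets{\Npos}$. We call its elements \emph{pairs}, and
we call $K$ the \emph{knowledge} of the pair $(v,K)$. For $a \in \En(v)$, the
\emph{$a$-successors} of $(v,K)$ are the $|V|$ pairs
\[
  (v',\, K \cap \nabla(v,a,v')), \qquad v' \in V.
\]

\begin{definition}[Knowledge game~\cite{BBM19}]
  The game $\kGame$ is played in rounds by Eve and Adam. From a pair $(v,K)$,
  Eve chooses an action $a \in \En(v)$, and Adam then moves to an
  $a$-successor of $(v,K)$ with non-empty knowledge. The play continues as
  long as moves are possible. Eve wins it if it visits
  $F = \{t\} \times \subsets{\Npos}$.
\end{definition}

By completeness, Adam always has a move when $K \neq \emptyset$. No move leads
to a pair $(v,\emptyset)$. These pairs serve as placeholders in~\cite{BBS},
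where they are covered by the initial antichain. Accordingly, the
\emph{winning region} $\Win \subseteq V_E$ consists of all pairs
$(v,\emptyset)$, together with the pairs with non-empty knowledge from which
Eve has a winning strategy.

\section{Correctness of the symbolic algorithms}

We fix a game $\game$. After recalling the two sequences of antichains, we
describe $\Win$ as an attractor of depth at most $N$. We then compare the two
predecessor operators and deduce the theorem.

\subsection{The two sequences of antichains}

Pairs are partially ordered by $(v,K) \sqsubseteq (v',K')$ if $v=v'$ and
$K \subseteq K'$. For $L \subseteq V_E$, we write $L\dn$ for the downward
closure of $L$ and $\reduce{L}$ for the antichain of its maximal elements. The
\emph{join} of two sets is $L \sqcup L' = \reduce{L\dn \cup L'\dn}$. If $L$ is
finite, every element of $L\dn$ lies below a maximal element of $L$. Hence
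\begin{equation}\label{eq:finite}
  \reduce{L\dn} = \reduce{L}
  \quad\text{and}\quad
  \reduce{L}\dn = L\dn
  \qquad\text{for finite } L.
\end{equation}
This is all the order theory that we need.

\begin{definition}[{\cite[Definitions~3.8 and~3.14]{BBS}}]
  Let $S \subseteq V_E$. The set $\Pred(S)$ consists of the pairs $(v,K)$ such
  that, for some $a \in \En(v)$, all $a$-successors of $(v,K)$ lie in $S$.

  A \emph{selection} from $S$ is a family $\vec K = (K_{v'})_{v' \in V}$ with
  $(v',K_{v'}) \in S$ for all $v'$. The set $\PredAlt(S)$ consists of the
  pairs $(v, M_{v,a}(\vec K))$, where $v \in V$, $a \in \En(v)$, $\vec K$ is a
  selection from $S$, and
  \[
    M_{v,a}(\vec K) = \bigcup_{V' \subseteq V}
    \Bigl( \nabla(v,a,V') \cap \bigcap_{v' \in V'} K_{v'} \Bigr).
  \]
  Both sequences start from
  $\W^0 = \WAlt^0 = \{(t,\Npos)\} \cup \{(v,\emptyset) \mid v \neq t\}$, and
  \[
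    \W^{i+1} = \W^i \sqcup \Pred(\W^i\dn),
    \qquad
    \WAlt^{i+1} = \WAlt^i \sqcup \PredAlt(\WAlt^i).
  \]
\end{definition}

\subsection{The winning region as an attractor}

The stages of the attractor are the following subsets of $V_E$:
\[
  \Attr^0 = \{(v,K) \mid v = t \text{ or } K = \emptyset\},
  \qquad
  \Attr^{i+1} = \Attr^i \cup \Pred(\Attr^i).
\]
The \emph{rank} of a pair is the least $r$ such that it belongs to $\Attr^r$,
if there is one.

\begin{lemma}\label{lem:attractor}
  For every $i \geq N$, we have $\Attr^i = \Win$.
\end{lemma}

\begin{proof}
  \emph{Ranks are less than $N$.} A pair $x$ of rank $r \geq 1$ has an enabled
  action $a$ such that all its $a$-successors have rank less than $r$. Call
  such an action \emph{decreasing}. If $r'$ is the largest rank of these
  successors, then $x \in \Attr^{r'+1}$, so $r' = r-1$. Repeating this, we
  obtain a path of successors from $x$ with ranks $r, r-1, \dots, 0$. Its
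  $r+1$ pairs are distinct, since their ranks are. Each step intersects the
  knowledge with a constraint, and only the first use of a given constraint
  can change the knowledge. So at most $m+1$ knowledge sets occur on the path,
  and $r+1 \leq |V|(m+1) = N$. It follows that $\Attr^i = \Attr^N$ for all
  $i \geq N$, and in particular $\Pred(\Attr^N) \subseteq \Attr^N$.

  \emph{Eve wins inside $\Attr^N$.} Starting from a pair of $\Attr^N$ with
  non-empty knowledge, she plays a decreasing action whenever the rank is
  positive. Adam can always answer, and each answer lowers the rank and keeps
  the knowledge non-empty. The play thus reaches a pair of $\Attr^0$ with
  non-empty knowledge, and such a pair lies in $F$.

  \emph{Eve loses outside $\Attr^N$.} Pairs outside $\Attr^N$ are not in
  $\Attr^0$, so they have non-empty knowledge and do not lie in $F$. They are
  not in $\Pred(\Attr^N)$ either. Hence, for any action $a$ that Eve plays at
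  such a pair, some $a$-successor is again outside $\Attr^N$, and Adam may
  move there. The play then never visits $F$.
\end{proof}

\subsection{One identity for the two operators}

\begin{lemma}\label{lem:identity}
  For every $S \subseteq V_E$, we have $\Pred(S\dn) = \PredAlt(S)\dn$.
\end{lemma}

\begin{proof}
  Let $(v,K) \in V_E$, let $a \in \En(v)$, and let $\vec K$ be a selection
  from $S$. By~\eqref{eq:nabla}, the only term of the union $M_{v,a}(\vec K)$
  that can contain a given $k$ is the one with $V' = \Delta(v,a,k)$. Therefore
  \[
    M_{v,a}(\vec K)
    = \{k \in \Npos \mid k \in K_{v'} \text{ for all } v' \in \Delta(v,a,k)\}.
  \]
  Consequently,
  \begin{equation}\label{eq:key}
    K \cap \nabla(v,a,v') \subseteq K_{v'} \text{ for all } v' \in V
    \quad\Longleftrightarrow\quad
    K \subseteq M_{v,a}(\vec K),
  \end{equation}
  because both sides say that $k \in K_{v'}$ whenever $k \in K$ and
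  $v' \in \Delta(v,a,k)$. By definition, $(v,K) \in \Pred(S\dn)$ if and only
  if the left side of~\eqref{eq:key} holds for some $a$ and $\vec K$. Likewise,
  $(v,K) \in \PredAlt(S)\dn$ if and only if the right side holds for some $a$
  and $\vec K$.
\end{proof}

\begin{example}
  In Example~\ref{ex:cycle}, take a selection with $K_t = \Npos$. Then
  $M_{u_p,a_\ell}(\vec K) = \{\ell\} \cup K_{u_1}$. Indeed, Eve can afford to
  test $\ell$ exactly when the other values that she considers possible are
  covered at $u_1$.
\end{example}

\subsection{The common fixed point}

We can now prove Theorems~3.18 and~3.19 of~\cite{BBS}, with an explicit bound
on the number of iterations.

\begin{theorem}\label{thm:main}
  Let $\game$ be a reachability game on a finite arena that is complete for
  enabled actions. Then $\W^i = \WAlt^i$ for every $i \geq 0$, and both
  sequences are constant from index $N = |V|(m+1)$ on. Their limit is the
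  finite antichain
  \[
    \W^\infty = \WAlt^\infty = \reduce{\Win},
  \]
  and its downward closure is $\Win$.
\end{theorem}

\begin{proof}
  We show by induction on $i$ that $\W^i = \WAlt^i = \reduce{\Attr^i}$, and
  that this set is finite and has downward closure $\Attr^i$. The theorem then
  follows from Lemma~\ref{lem:attractor}.

  The set $\W^0 = \WAlt^0$ is a finite antichain with downward closure
  $\Attr^0$, so the case $i=0$ holds by~\eqref{eq:finite}. Assume the claim
  for $i$. Let $S = \W^i = \WAlt^i$ and $L = S \cup \PredAlt(S)$. There are
  finitely many vertices, actions and selections from $S$, so $L$ is finite.
  By the induction hypothesis and Lemma~\ref{lem:identity},
  \[
    \Attr^{i+1}
    = S\dn \cup \Pred(S\dn)
    = S\dn \cup \PredAlt(S)\dn
    = L\dn.
  \]
  The same lemma shows that $\Pred(S\dn)$ is downward-closed. Hence the two
  joins $\W^{i+1} = S \sqcup \Pred(S\dn)$ and
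  $\WAlt^{i+1} = S \sqcup \PredAlt(S)$ are both equal to
  $\reduce{\Attr^{i+1}}$. By~\eqref{eq:finite}, this is the finite set
  $\reduce{L}$, and its downward closure is $L\dn = \Attr^{i+1}$.
\end{proof}

Two consequences used in~\cite{BBS} follow at once. First, by induction on the
formula for $M_{v,a}$, every knowledge set occurring in $\W^i = \WAlt^i$ is a
Boolean combination of constraints. The computation of $\W^i$ may therefore be
restricted to these finitely many sets. Second, it is shown in~\cite{BBM19}
that Eve wins $\game$ from $v$ if and only if she wins $\kGame$ from
$(v,\Npos)$. By Theorem~\ref{thm:main}, the latter holds exactly when
$(v,\Npos) \in \W^\infty$.

\begin{example}\label{ex:tight}
  The bound $N$ has the right order of magnitude. In Example~\ref{ex:cycle},
  Eve wins from $(u_1,\{1,\dots,q\})$ by testing each value in turn. Adam can
  return to $u_1$ as long as the knowledge has at least two elements, and each
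  lap removes at most one. He can thus force $q$ laps of $p$ rounds. From a
  pair of rank $r$ with non-empty knowledge, Eve reaches $F$ within $r$
  rounds, so the rank of $(u_1,\{1,\dots,q\})$ is at least $pq$. Since
  $\W^i\dn = \Attr^i$, at least $pq$ iterations are needed, whereas
  $N \leq (p+1)(2q+3) \leq 10pq$.
\end{example}

\section{Conclusion}

The correctness of the two antichain algorithms of~\cite{BBS} rests on two
facts: each constraint refines Eve's knowledge at most once, and
$M_{v,a}(\vec K)$ is the largest knowledge set whose $a$-successors are covered
by $\vec K$. Neither fact depends on the shape of the constraints. Their shape
matters only for running the algorithms, which requires effective Boolean
operations and inclusion tests, as are available for finite unions of
intervals and for semilinear sets. The bound $|V|(m+1)$ concerns the number of
iterations, and it does not bound the size of the antichains handled in each
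of them.

\end{document}
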